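# THE PRICE OF SHIFT IMMUNITY ACROSS INDEPENDENT CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance normalization (IN) makes a forecaster's risk independent of unseen level shifts, at the price of some accuracy when no shift occurs. We ask how much of that price the guarantee requires. Call a forecaster of $C$ channels *immune* if, whatever shift each channel receives, its average risk is at most that of the best mean-only IN forecaster. We work at population level, with independent channels sharing a known law under which IN has a positive price. The dynamics may be nonlinear and non-Gaussian; the window mean needs an exponential moment and the target four moments. We prove three results. First, when windows have a density, immunity can be had for less than IN pays exactly when $C\ge 2r+1$, where $r$ is the lowest polynomial degree at which the level predicts IN's error. Second, for sub-Gaussian series the least price of immunity decays exponentially in $C$. Under an explicit tail condition, the exponent is the smallest Kullback–Leibler divergence from the training law of a shifted law on which IN beats the raw forecaster. For Gaussian series the fraction of the price that remains is $(2/e)^{C/2}\exp\{-(1+o(1))\sqrt{3C\log C/8}\}$, and for bounded series with a density it is zero from some finite $C$ on. Third, one sequence of immune forecasters, using no deployment labels, attains as $C\to\infty$ the Bayes risk under every distribution of the shifts.

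## 1 INTRODUCTION

Subtracting a window's mean before forecasting and adding it back afterward (Kim et al., 2022) protects any model against a change of level. Anonymous (2027) put numbers on this protection for linear forecasters. With $b$ the raw model's deviation from unit weight sum and $1/a$ the variance of the best linear estimate of the level, IN costs $b^2/a$ on unshifted data and wins once the squared shift passes $1/a$. That paper also blends the raw and normalized forecasts. The blend gives up the protection, because its risk is unbounded in the shift, and tuning it without labels for nonlinear models is left open.

This leaves a basic question unanswered. IN enforces *equivariance*, a symmetry of the forecast. A user wants a *guarantee*, namely that no shift makes the risk worse than IN's. Is the price a cost of the guarantee, or only of the symmetry?

We answer this for independent channels, optimizing over all measurable forecasters. With few channels the guarantee forces the symmetry and the whole price is due. With many channels the price vanishes while the guarantee still holds exactly, at every shift vector. The regime boundary of Anonymous (2027) determines how fast.

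Part of this picture is classical. For Gaussian series the problem reduces to estimating a normal mean, so three channels suffice (Stein, 1956) and a positive-part James–Stein rule already has an exponentially small price. To our knowledge, the threshold for general dynamics, the optimal exponent, the second Gaussian term, and the combination of exact immunity with Bayes optimality for general laws are new.

**Contributions.** All four use the assumptions of Sec. 3.

- **(C1)** For windows with a density, IN is admissible if and only if $C\le 2r$ (Thm. 1).
- **(C2)** The least price of immunity is $e^{-C(I+o(1))}$ under a tail condition, where $I$ is the divergence from the training law to the regime boundary (Thm. 2). We find the next term for Gaussian series (Thm. 3), and a price that is eventually zero for bounded series with a density (Prop. 2).
- **(C3)** A label-free forecaster is immune at every $C$ and asymptotically Bayes under every shift law (Thm. 4).
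- **(C4)** The exponent formula extends to any known nuisance subspace, and to full RevIN when the window scale is informative (Prop. 3).

Sec. 4 finds the threshold and derives from it a device that makes approximate guarantees exact. Secs. 5–7 apply that device. All proofs are in the appendix.

## 2 RELATED WORK

**Normalization in forecasting.** RevIN is due to Kim et al. (2022). Toner and Darlow (2024) describe its linear version as constrained regression, Berthelier et al. (2026) study its components empirically, and Yu et al. (2026) apply it with partial strength. Saied and Fleuret (2026) show that normalizing and then restoring parameterizes all equivariant maps. The price, the regime boundary and the label-free question come from Anonymous (2027).

**Admissibility.** Best invariant location estimators become inadmissible in dimension three (Stein, 1956; James and Stein, 1961; Brown, 1966). Johnstone (1988) found the critical dimension five for unbiased estimation of Gaussian loss. These are the precedents for the values $r=1$ and $r=2$ in Thm. 1. Our proof combines the averaging method of Blyth (1951), the reduction to differential inequalities advocated by Brown (1979), and the rescaled test functions of Mitidieri and Pohozaev (2001). Fathi et al. (2022) analyze James–Stein shrinkage under non-Gaussian noise.

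**Doing well at a point.** Minimizing risk at one parameter under a cap on the maximum risk goes back to Hodges and Lehmann (1952). Bickel (1983) treats a normal mean, and Armstrong et al. (2025) a related adaptation problem. In those low-dimensional settings some maximum risk must be given up. Here none is, and the dimension grows. Our exponent has the form familiar from composite hypothesis testing (Hoeffding, 1965; Csiszár, 1984).

**Empirical Bayes.** Asymptotic optimality in the sense of Thm. 4 is due to Robbins (1956), and Jiang and Zhang (2009) give strong Gaussian versions. George (1986) builds exactly minimax Gaussian rules that adapt among several shrinkage targets. Thm. 4 is exactly minimax and asymptotically optimal for every prior, with general noise and a nonlinear target.

## 3 SETUP: IMMUNITY AS A CONSTRAINT

A channel is a pair $(x,y)\in\mathbb R^L\times\mathbb R^H$ of a window and its future. The window has *level* $u=\mathbf 1^\top x/L$ and *shape* $z=x-u\mathbf 1$. The best raw and mean-IN forecasters are
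$$f(x)=\mathbb E[y\mid x],\qquad F(x)=u\mathbf 1+\mathbb E[y-u\mathbf 1\mid z].$$
Put $h=f-F$. Then $\mathbb E[h\mid z]=0$, and the price of IN is $P=\mathbb E|h|^2$.

**Standing assumptions.** The channels $(x_i,y_i)$, $i\le C$, are independent with a common known law. We have $\mathbb E e^{t|u|}<\infty$ for some $t>0$, $\mathbb E|y|^4<\infty$, and $P>0$.

At deployment an arbitrary vector $\delta\in\mathbb R^C$ acts by $x_i'=x_i+\delta_i\mathbf 1$ and $y_i'=y_i+\delta_i\mathbf 1$. The observed levels are $v_i=u_i+\delta_i$. A forecaster sees $x'=(x_1',\dots,x_C')$ and no deployment label.

Every forecaster can be written $\hat y_i=F(x_i')+g_i(x')$, and we identify it with its *correction* $g$. Since $y_i'-F(x_i')=(y_i-f(x_i))+h(x_i)$, its mean squared error per channel exceeds IN's by
$$D(g,\delta)=\mathbb E\,\Lambda(g),\qquad \Lambda(g)=\frac1C\sum_{i=1}^C\Big(|g_i(x')|^2-2\langle h(x_i),g_i(x')\rangle\Big).$$

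**Definition 1.** *A forecaster is* immune *if $D(g,\delta)\le0$ for every $\delta\in\mathbb R^C$. Its* price *is its excess risk over $f$ at $\delta=0$, which is $C^{-1}\sum_i\mathbb E|g_i(x)-h(x_i)|^2$. Let $P_C\le P$ be the infimum of the price over immune forecasters.*

IN's risk is the minimax value (App. B.1), so the immune forecasters are exactly the minimax ones. A forecaster that is equivariant in every channel has a correction that depends only on the shapes. Its price is therefore at least $P$, however it mixes the channels.

## 4 THE CRITICAL NUMBER OF CHANNELS

Define the **order** of the series by
$$r=\min\{j\ge1:\ \mathbb E[h\,u^j\mid z]\text{ is not almost surely }0\}.$$
It is finite (App. A). Linear dynamics have $r=1$. Every order occurs: take $L=1$, $x\sim\mathcal N(0,1)$, and $y-x$ equal to the $r$th Hermite polynomial of $x$.

**Theorem 1** (critical number of channels)**.**

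*(i) If $C\le2r$ and $x$ has a density, every immune forecaster agrees with IN almost surely at every shift. Hence $P_C=P$.*

*(ii) If $C\ge 2r+1$, some forecaster has $D(g,\delta)<0$ for every $\delta$. Hence $P_C<P$.*

Proof: App. B. Some continuity is needed in (i), since discrete location families can be inadmissible in dimension one (Blackwell, 1951).

### 4.1 FROM APPROXIMATE TO EXACT IMMUNITY

The gain in Thm. 1(ii) may be tiny. It is useful because it is positive at every shift and decays only polynomially, so it can pay for the rare mistakes of a much more aggressive rule.

**Proposition 1** (safeguard)**.** *Fix $M,\varepsilon>0$. For each $C$, let $g^1$ be a correction and $\mathcal E$ an event determined by $x'$, such that*

*(a) on $\mathcal E$, at least half of the levels satisfy $|v_i|\le M$;*

*(b) on $\mathcal E$, $C^{-1}\sum_i|g^1_i|^2\le M$;*

*(c) $\sup_\delta\Pr(\mathcal E\cap\{\Lambda(g^1)>-\varepsilon\})\to0$ as $C\to\infty$.*

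*Then for all large $C$ there is an immune $g$ with $g=g^1$ on $\mathcal E$ and $|g_i|\le1$ off $\mathcal E$.*

Proof: App. C.

## 5 THE PRICE OF IMMUNITY: A DIVERGENCE TO THE REGIME BOUNDARY

Let $Q$ be the law of one window. For a law $G$ on $\mathbb R$, let $Q_G$ be the law of $x'=x+\delta\mathbf 1$ with $\delta\sim G$ independent of $x$. Put
$$\mathrm{KL}(G)=\mathrm{KL}(Q_G\,\|\,Q),\qquad \rho(G)=\mathbb E_G|h(x')-h(x)|^2-P .$$
Then $\rho(G)$ is the risk of the raw forecaster minus the risk of IN under $G$, and $\rho=0$ is the regime boundary. Define
$$I=\inf\{\mathrm{KL}(G):\ \rho(G)>0\}.$$

**Condition (T).** There is a law $G_0$ with $\mathrm{KL}(G_0)$ and $\rho(G_0)$ both in $(0,\infty)$, such that $\mathbb E e^{\lambda|h|^2}<\infty$ for all $\lambda<\mathrm{KL}(G_0)/\rho(G_0)$.

**Theorem 2** (the exponent)**.**

*(i) Always, $\liminf_{C}C^{-1}\log P_C\ge-I$.*

*(ii) If $\mathbb E e^{\lambda|h|^2}<\infty$ for some $\lambda>0$, in particular if $u$ and $y$ are sub-Gaussian, then $\limsup_C C^{-1}\log P_C<0$.*

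*(iii) Under (T), $0<I<\infty$ and*
$$\lim_{C\to\infty}\frac1C\log P_C=-I .$$

Proof: App. D. Condition (T) holds for Gaussian series (App. E.1). It also holds whenever $x$ has a density, every fixed shift has finite divergence, and $\mathbb Ee^{\lambda|h|^2}<\infty$ for all $\lambda$. In that case Thm. 1(i) with $C=1$ supplies a point mass $G_0$. An example is a window density proportional to $e^{-|x|^4}$ with any regression function of at most linear growth.

The lower bound has a simple source. An immune forecaster must abandon the raw forecast on batches typical of a harmful shift law, and unshifted data imitate the nearest such law with probability about $e^{-CI}$. The upper bound shows that nothing else costs as much. The forecaster that approaches it averages one score per window and uses the raw forecast unless that average is large or most levels are extreme.

### 5.1 GAUSSIAN AND BOUNDED SERIES

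**Theorem 3** (Gaussian series)**.** *Let $(x,y)$ be centered and jointly Gaussian, with $\mathbb E[xx^\top]\succ0$. Then $P_C/P$ depends only on $C$, and*
$$\log\frac{P_C}{P}=-\frac C2\log\frac e2-(1+o(1))\sqrt{\tfrac38\,C\log C}.$$

Neither the lookback, the horizon nor the autocovariance enters. The positive-part James–Stein rule with its largest minimax constant, $2(C-2)$, attains the first term and misses the second.

**Proposition 2** (bounded series)**.** *If $x$ and $y$ are bounded and $x$ has a density, then for all large $C$ some immune forecaster has price exactly zero.*

Proofs: App. E.

## 6 A LABEL-FREE RULE: IMMUNE AND ASYMPTOTICALLY BAYES

The price concerns one deployment condition, the absence of shift. We now ask for optimality under all of them. Let $D^\star(G)\le0$ be the smallest excess risk over IN of any single-channel forecaster when the shift has law $G$. It is what unlimited labeled deployment data would achieve. In particular, it is at most the excess risk of an optimally tuned blend of any two single-channel backbones.

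**Theorem 4** (label-free optimality)**.** *There are forecasters $g^{(C)}$, immune for every $C$, with the following property. For every law $G$ and every sequence $\delta^{(C)}\in\mathbb R^C$ whose empirical laws converge weakly to $G$,*
$$\limsup_{C\to\infty}D(g^{(C)},\delta^{(C)})\le D^\star(G).$$
*If the shifts are drawn independently from $G$, the expected excess risk converges to $D^\star(G)$.*

Proof: App. F. No moment of $G$ is required. Taking all shifts zero shows that $P_C\to0$ under the standing assumptions alone.

## 7 OTHER NORMALIZERS: SUBSPACES AND THE STANDARD-DEVIATION DIVISION

Each normalizer below has an invariant shape $z$ and an invariant normalized target $\tilde y$. Put $h=\mathbb E[\tilde y\mid x]-\mathbb E[\tilde y\mid z]$, and define $P$, immunity, $P_C$ and $I$ as before, using the stated family of shifts.

**Proposition 3.** *Let the channels be independent with a common known law and $\mathbb E|\tilde y|^4<\infty$. In each of the following settings, $P_C<P$ for all large $C$, and Thm. 2(i), the first assertion of (ii), and (iii) hold.*

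*(a)* Nuisance subspace. *Shifts are $(x,y)\mapsto(x+Uc,\ y+\Psi^\top c)$ with $U$ of full column rank. Here $\hat c=(U^\top U)^{-1}U^\top x$, $z=x-U\hat c$ and $\tilde y=y-\Psi^\top\hat c$. Assume that $|\hat c|$ has an exponential moment and that $P>0$.*

*(b)* Full RevIN. *Shifts are $(x,y)\mapsto(\sigma x+\delta\mathbf 1,\ \sigma y+\delta\mathbf 1)$ with $\sigma>0$. Here $z=(x-\hat\mu\mathbf 1)/\hat\sigma$ and $\tilde y=(y-\hat\mu\mathbf 1)/\hat\sigma$, where $\hat\mu$ and $\hat\sigma>0$ are the window's mean and standard deviation. The loss is squared error in $\tilde y$. Assume that $|\log\hat\sigma|$ has an exponential moment and that $\mathbb E[\tilde y\mid\hat\sigma,z]\ne\mathbb E[\tilde y\mid z]$.*

Proof: App. G.

## 8 LIMITATIONS AND CONCLUSION

The results are at population level: the source law is known, and the cost of learning it is not counted. Channels are independent and identically distributed, which benchmark channels are not. Immunity concerns the risk averaged over channels, so a single channel can do worse than under IN. Condition (T) is sufficient for the exact exponent, and we do not claim it is necessary. Thm. 4 gives no rate, and its forecaster differs from the one in Thm. 2. Prop. 3(b) excludes series whose window scale carries no information, centered Gaussian series among them.

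**Conclusion.** For windows with a density, the price of instance normalization is the cost of protection against level shifts only up to $2r$ channels. Beyond that, the same protection costs less, and its cost tends to zero as independent channels are added.

# APPENDIX

## A NOTATION AND STANDARD FACTS

The letter $K$ denotes finite constants that do not depend on the shift. We write $\langle v\rangle=(1+|v|^2)^{1/2}$ and use Peetre's inequality $\langle v+w\rangle^{-1}\le\sqrt2\,\langle w\rangle\langle v\rangle^{-1}$. The spaces $\mathcal C_c$ and $\mathcal C_0$ consist of continuous functions with compact support and vanishing at infinity, respectively. The standing assumptions give $\mathbb E|h|^4<\infty$.

We use three published results.

1. **Entropy** (Donsker and Varadhan, 1975). For measurable $w$ bounded below, $\int w\,dQ'\le \mathrm{KL}(Q'\|Q)+\log\int e^w\,dQ$. On a compact metric space, $\mathrm{KL}(Q'\|Q)$ is the supremum of $\int\psi\,dQ'-\log\int e^\psi dQ$ over continuous $\psi$.
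2. **Minimax** (Fan, 1953). Let $X$ be compact and convex and $Y$ convex. If $\Xi:X\times Y\to\mathbb R$ is continuous and convex in its first argument and concave in its second, then $\min_X\sup_Y\Xi=\sup_Y\min_X\Xi$.
3. **Fundamental solutions** (Hörmander, 1983, Thm. 7.1.20). A homogeneous elliptic operator with constant coefficients and order $m<d$ on $\mathbb R^d$ has a fundamental solution that is smooth off the origin and homogeneous of degree $m-d$.

**The order is finite.** Suppose that $\mathbb E[hu^j\mid z]=0$ for all $j$. For bounded $c$, the function $t\mapsto\mathbb E[\langle h,c(z)\rangle e^{itu}]$ is analytic in a strip around $\mathbb R$, and all its derivatives vanish at $0$. So it vanishes identically. Since $(u,z)$ determines $x$, this gives $h=0$, contradicting $P>0$.

## B PROOF OF THEOREM 1

In this section $u$, $v$ and $z$ denote the vectors of all channels' levels and shapes, and we write $g_i(v,z)$ for $g_i(x')$.

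### B.1 Admissibility

Let $g$ be immune, and put $e(\delta)^2=\sum_i\mathbb E|g_i(u+\delta,z)|^2$. Immunity says that
$$e(\delta)^2\le2\sum_i\mathbb E\langle h(x_i),g_i(u+\delta,z)\rangle,\tag{1}$$
so $e\le2\sqrt{CP}$. For $R\ge1$ let $\pi_R(\delta)=\prod_j(1+\delta_j^2/R^2)^{-1}$. Substituting $v=u+\delta$,
$$\int\pi_R(\delta)\,\mathbb E\langle h(x_i),g_i(u+\delta,z)\rangle\,d\delta=\mathbb E\int\pi_R(v-u)\langle h(x_i),g_i(v,z)\rangle\,dv .$$

Expand $\pi_R(v-u)$ in the single variable $u_i$ about $0$, through degree $r-1$. We have $|\partial_i^j\pi_R|\le KR^{-j}\pi_R$. By Peetre's inequality, the term of degree $j$ is at most $KR^{-j}|u_i|^j(1+u_i^2)\pi_R(v-u)$ in absolute value, and the remainder obeys the same bound with $j=r$. All terms are therefore integrable.

The terms of degree $j<r$ contribute zero, because $\mathbb E[h(x_i)u_i^j\mid z,(u_l)_{l\ne i}]=0$. For the remainder, undo the substitution and apply Cauchy–Schwarz:
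$$\Big|\int\pi_R(\delta)\sum_i\mathbb E\langle h(x_i),g_i(u+\delta,z)\rangle\,d\delta\Big|\le KR^{-r}\int\pi_R\,e .\tag{2}$$

If $D(g,\delta)\le-\varepsilon$ for all $\delta$, then (2) gives $\varepsilon\le KR^{-r}$ for all $R$. So IN is minimax for every $C$.

Now let $C\le2r$. By (1) and (2),
$$\int\pi_Re^2\le KR^{-r}\int\pi_R\,e .\tag{3}$$
Cauchy–Schwarz gives $\int\pi_Re^2\le KR^{C-2r}\le K$. Since $\pi_R\uparrow1$, it follows that $e\in L^2(\mathbb R^C)$. The functions $R^{-r}\pi_R$ are bounded in $L^2$ and tend to zero uniformly, so they tend to zero weakly in $L^2$. The right side of (3) therefore tends to zero, and
$$0=\int e^2=\sum_i\mathbb E\int|g_i(v,z)|^2\,dv.$$
When $x$ has a density, the law of $(u+\delta,z)$ is absolutely continuous with respect to $dv\otimes\mathrm{law}(z)$ for every $\delta$. This proves (i). □

### B.2 Inadmissibility

**Lemma 1.** *For $d=2r+1$ channels there are a correction with $|g_i|\le1$ and a constant $c_0>0$ such that $D(g,\delta)\le-c_0\langle\delta\rangle^{-2r}$ for all $\delta\in\mathbb R^d$.*

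*Proof.* **Step 1 (a differential inequality).** Let $\Phi$ be a fundamental solution of $\sum_i\partial_i^{2r}$ on $\mathbb R^d$, homogeneous of degree $-1$. Let $\chi\ge0$ be smooth, compactly supported and at least $1$ on the unit ball. Put $\varphi_i=\partial_i^r(\Phi*\chi)$. Then $\sum_i\partial_i^r\varphi_i=\chi$ and $|\partial^\alpha\varphi_i(v)|\le K_\alpha\langle v\rangle^{-r-1-|\alpha|}$. Define
$$p_i(v)=\int_1^\infty t^{-r-1}\varphi_i(v/t)\,dt .$$
Differentiating under the integral,
$$|\partial^\alpha p_i(v)|\le K_\alpha\int_1^\infty(t^2+|v|^2)^{-(r+1+|\alpha|)/2}dt\le K_\alpha'\langle v\rangle^{-r-|\alpha|},$$
$$\sum_i\partial_i^rp_i(v)=\int_1^\infty t^{-2r-1}\chi(v/t)\,dt\ge\frac{\langle v\rangle^{-2r}}{2r}.$$

**Step 2 (the forecaster).** Let $c(z_i)$ be the unit vector along $\mathbb E[h(x_i)u_i^r\mid z_i]$, or $0$ where that vector vanishes. Then $\kappa=\mathbb E[\langle h(x_i),c(z_i)\rangle u_i^r]>0$. For $\epsilon>0$ and $R\ge1$, take $g_i=\epsilon\,c(z_i)\,p_i(v/R)$.

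Expand $p_i((\delta+u)/R)$ in $u$ through degree $r$. By independence and the definition of $r$, $\mathbb E[\langle h(x_i),c(z_i)\rangle u^\alpha]=0$ whenever $\alpha_i<r$. So only the monomial $u_i^r$ contributes. The remainder is at most $KR^{-r-1}\langle u\rangle^{3r+1}\langle\delta/R\rangle^{-2r}$. Also $\mathbb E\,p_i(v/R)^2\le K\langle\delta/R\rangle^{-2r}$. Hence
$$d\cdot D(g,\delta)\le\langle\delta/R\rangle^{-2r}\Big(K\epsilon^2-\frac{\kappa\epsilon}{r\cdot r!}R^{-r}+K\epsilon R^{-r-1}\Big).$$
Choose $R$ large, then $\epsilon$ small. □

For $C\ge d$, apply Lemma 1 to every set $A$ of $d$ channels. Let $g^0_i$ be the average of the resulting corrections for channel $i$ over all $A\ni i$. Then $|g_i^0|\le1$, and convexity of the loss gives
$$D(g^0,\delta)\le-c_0\binom Cd^{-1}\sum_A\langle\delta_A\rangle^{-2r}<0.\tag{4}$$
This proves (ii). □

## C PROOF OF PROPOSITION 1

Constants here do not depend on $C$. Let $q$ be the $\lceil C/4\rceil$th smallest of the $|\delta_i|$. For $C\ge8d$, at least a fraction $8^{-d}$ of the sets in (4) contain only channels with $|\delta_i|\le q$. So for some $c_1>0$,
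$$D(g^0,\delta)\le-c_1(1+q)^{-2r}.$$

Put $\beta=\min\{1,\varepsilon/(4\sqrt P)\}$. Let $g=g^1$ on $\mathcal E$ and $g=\beta g^0$ off $\mathcal E$. By convexity, $D(\beta g^0,\delta)\le\beta D(g^0,\delta)$. Therefore
$$D(g,\delta)\le-\beta c_1(1+q)^{-2r}+\mathbb E\big[\mathbb 1_{\mathcal E}\big(\Lambda(g^1)-\Lambda(\beta g^0)\big)\big].\tag{5}$$

Let $s^2=C^{-1}\sum_i|h(x_i)|^2$, so that $-\Lambda(\beta g^0)\le2\beta s$. The integrand in (5) can be positive only on
$$\mathcal B=\mathcal E\cap\big(\{\Lambda(g^1)>-\varepsilon\}\cup\{s>2\sqrt P\}\big).$$
By (b), it is at most $M+2(\sqrt M+1)s$ there. The expectation in (5) is thus at most $K\Pr(\mathcal B)^{1/2}$.

We bound $\Pr(\mathcal B)$ in two ways. By (c) and the law of large numbers, $\Pr(\mathcal B)\le\eta_C$ for a sequence $\eta_C\to0$ that does not depend on $\delta$. Next, fewer than $C/4$ channels have $|\delta_i|<q$. By (a), on $\mathcal E$ more than $C/4$ channels then have $|u_i|\ge q-M$. Markov's inequality gives
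$$\Pr(\mathcal B)\le4\Pr(|u_1|\ge q-M)\le K(1+q)^{-8r}.$$

The geometric mean of the two bounds yields $\Pr(\mathcal B)^{1/2}\le K\eta_C^{1/4}(1+q)^{-2r}$. For large $C$, the right side of (5) is therefore negative for all $\delta$ at once. □

## D PROOF OF THEOREM 2

### D.1 The lower bound

Take $G$ with $\rho(G)>0$ and $\mathrm{KL}(G)<\infty$; if there is none, there is nothing to prove. Draw the shifts independently from $G$, and fix $\sqrt P<a_1<a_2<\sqrt{P+\rho(G)}$.

If $g$ is immune, $C^{-1}\sum_i|g_i(x')-h(x_i)|^2$ has mean at most $P$. It is therefore at most $a_1^2$ with probability at least $p=1-P/a_1^2$. By the law of large numbers, $C^{-1}\sum_i|h(x_i')-h(x_i)|^2\ge a_2^2$ with probability tending to one. By the triangle inequality, the set
$$\mathcal A=\Big\{x':\ C^{-1}\sum_i|g_i(x')-h(x_i')|^2\ge(a_2-a_1)^2\Big\}$$
has $Q_G^{\otimes C}(\mathcal A)\ge p-o(1)$, uniformly in $g$.

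For any $\varepsilon>0$, the likelihood ratio of $Q_G^{\otimes C}$ to $Q^{\otimes C}$ is at most $e^{C(\mathrm{KL}(G)+\varepsilon)}$ with $Q_G^{\otimes C}$-probability tending to one. So the price of $g$ is at least
$$(a_2-a_1)^2\,Q^{\otimes C}(\mathcal A)\ge(a_2-a_1)^2(p-o(1))\,e^{-C(\mathrm{KL}(G)+\varepsilon)}.$$
This proves (i). □

### D.2 From a multiplier to a forecaster

We need one approximation fact. If $\mathbb Ee^{\lambda_0|h|^2}<\infty$, $0<\lambda<\lambda_0$ and $A\ge0$, then
$$\inf_{k\in\mathcal C_c}\mathbb E\exp\big(A|h-k|+\lambda|h-k|^2\big)=1.\tag{6}$$
To see this, approximate $h\mathbb 1\{|h|\le N\}$ almost surely by functions in $\mathcal C_c$ bounded by $N$, and then let $N\to\infty$. Dominated convergence applies at both steps.

**Lemma 2.** *Let $\lambda_0,J>0$. Suppose that $\mathbb Ee^{\lambda_0|h|^2}<\infty$, and that*
$$\mathrm{KL}(G)-\lambda_0\rho(G)\ge J\quad\text{whenever }\mathrm{KL}(G)<\infty.\tag{7}$$
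*Then $\limsup_CC^{-1}\log P_C\le-J$.*

*Proof.* Fix $\gamma\in(0,1)$ and put $\lambda=(1-\gamma)\lambda_0$. The raw forecaster has correction $g_i^1=h(x_i')$. Its excess loss on one channel is
$$\ell(x,x')=|h(x')|^2-2\langle h(x),h(x')\rangle,\qquad \mathbb E_G\ell=\rho(G).$$

**Step 1 (a surrogate loss).** Put $t=(2/\gamma)|h|^2\mathbb 1\{|h|>A\}$, with $A$ so large that $2\lambda\mathbb Et\le\gamma$. By (6), choose $k\in\mathcal C_c$ such that
$$w=2A|h-k|+(\gamma/2)|h-k|^2\quad\text{satisfies}\quad\mathbb Ee^{2\lambda w/\gamma}\le e.$$
Separating the cases $|h(x)|\le A$ and $|h(x)|>A$ gives $2|h(x)|\,|h(x')-k(x')|\le w(x')+t(x)$. Define
$$W(x')=|h(x')|^2+w(x'),\qquad V(x,x')=t(x)-2\langle h(x),k(x')\rangle .$$
Then
$$\ell\le W+V\le\ell+2w(x')+2t(x).\tag{8}$$
Here $W$ is observable, and $V$ has variance bounded uniformly in the shift.

The entropy inequality gives $2\lambda\mathbb E_Gw(x')\le\gamma(\mathrm{KL}(G)+1)$. So, by (7) and (8), whenever $\mathrm{KL}(G)<\infty$,
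$$\mathrm{KL}(G)-\lambda\mathbb E_G[W+V]\ge(1-\gamma)J-2\gamma=:J_\gamma.\tag{9}$$

**Step 2 (a score).** Since $\lambda(1+\gamma/2)<\lambda_0$, we have $\mathbb Ee^{\lambda'W(x)}<\infty$ for some $\lambda'>\lambda$. Put $Z=\mathbb Ee^{\lambda W(x)}$ and $d\tilde Q=e^{\lambda W}dQ/Z$.

Let $G$ range over probability measures on the compact space $\mathbb R\cup\{\infty\}$, with $x'=\infty$ when $\delta=\infty$ and $k(\infty)=0$. Let $\psi$ range over continuous functions on $\mathbb R^L\cup\{\infty\}$. Set
$$\Xi(G,\psi)=\mathbb E_G[\psi(x')-\lambda V]-\log\mathbb Ee^{\psi(x)+\lambda W(x)}.$$
This is concave in $\psi$, and it is affine and weakly continuous in $G$ by dominated convergence. The variational formula gives
$$\sup_\psi\Xi(G,\psi)=\mathrm{KL}(Q_G\|\tilde Q)-\log Z-\lambda\mathbb E_GV.$$
Suppose the right side is finite. Then $G$ has no mass at $\infty$. Also $\mathbb E_GW<\infty$, because $W$ has an exponential moment under $\tilde Q$. Hence $\mathrm{KL}(G)<\infty$, and the right side equals the left side of (9).

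By the minimax theorem, some $\psi$ has $\Xi(G,\psi)\ge J_\gamma-\gamma$ for all $G$. Add a constant to $\psi$ so that the score $\phi=\psi+\lambda W$ has $\mathbb Ee^{\phi(x)}=1$. Taking point masses for $G$,
$$\mathbb E[\psi(x')-\lambda V]\ge J_\gamma-\gamma\quad\text{at every fixed shift}.\tag{10}$$

**Step 3 (the switch).** Let $\bar\phi=C^{-1}\sum_i\phi(x_i')$. Let $\mathcal E$ be the event that $\bar\phi\le J_\gamma-3\gamma$ and at least half of the $|v_i|$ are at most $M$. Condition (a) of Prop. 1 holds by definition. Condition (b) holds for large $M$, since $\phi\ge\lambda|h|^2-\|\psi\|_\infty$.

By (8), $\phi(x')-\lambda\ell\ge\psi(x')-\lambda V$. By (10) and Chebyshev's inequality, $\bar\phi-\lambda\Lambda(g^1)\ge J_\gamma-2\gamma$ with probability $1-O(1/C)$, uniformly in $\delta$. On $\mathcal E$ this implies $\Lambda(g^1)\le-\gamma/\lambda$, which is condition (c).

Prop. 1 now gives an immune forecaster whose price is at most $2\mathbb E[\mathbb 1_{\mathcal E^c}(1+s^2)]$, with $s$ as in App. C. At $\delta=0$, Markov's inequality and a union bound give
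$$\Pr(\mathcal E^c)\le e^{-C(J_\gamma-3\gamma)}+2^C\Pr(|u|>M)^{C/2}.$$
Choose $M$ so that the second term is the smaller. Every moment of $s$ is bounded uniformly in $C$. By Hölder's inequality, the price is at most $K\Pr(\mathcal E^c)^{1-\gamma}$. Let $\gamma\to0$. □

### D.3 Proof of (ii)

We first show that $\mathrm{KL}(G_n)\to0$ implies $\rho(G_n)\to-P$. By Pinsker's inequality, the law of $u+\delta$ under $G_n$ converges to that of $u$. The characteristic functions of $G_n$ therefore tend to $1$ near the origin, so $\delta\to0$ in probability. For $k\in\mathcal C_c$,
$$\|h(x')-h(x)\|_2\le\|(h-k)(x')\|_2+\|k(x')-k(x)\|_2+\|(h-k)(x)\|_2 .$$
The middle term tends to zero. By the entropy inequality, the square of each outer term is at most $\lambda^{-1}\big(\mathrm{KL}(G_n)+\log\mathbb Ee^{\lambda|h-k|^2}\big)$. For a small fixed $\lambda$, (6) makes the logarithm arbitrarily small. The claim follows.

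So there is $\kappa>0$ with $\rho(G)\le-P/2$ whenever $\mathrm{KL}(G)\le\kappa$. The entropy inequality also gives $\rho(G)\le K(1+\mathrm{KL}(G))$ for all $G$. For small $\lambda_0$, (7) therefore holds with $J=\min\{\lambda_0P/2,\ \kappa/2\}$, and Lemma 2 applies.

Finally, $h$ is a difference of two conditional expectations of $y-u\mathbf 1$. It is therefore sub-Gaussian when $u$ and $y$ are. □

### D.4 Proof of (iii)

Under (T), parts (i) and (ii) give $I>0$, and $I\le\mathrm{KL}(G_0)<\infty$. Since $\rho$ is affine and $\mathrm{KL}$ is convex, the set $\{(\rho(G),s):\mathrm{KL}(G)\le s<\infty\}\subset\mathbb R^2$ is convex. It misses the open quadrant $\{\rho>0,\ s<I\}$. Separating the two gives $\alpha,\beta\ge0$, not both zero, with
$$\alpha\,\mathrm{KL}(G)-\beta\rho(G)\ge\alpha I\quad\text{whenever }\mathrm{KL}(G)<\infty .$$
Since $\rho(G_0)>0$, we have $\alpha>0$. So (7) holds with $J=I$ and $\lambda_0=\beta/\alpha$.

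The point mass at zero gives $\lambda_0P\ge I>0$. The law $G_0$ gives $\lambda_0<\mathrm{KL}(G_0)/\rho(G_0)$, so (T) supplies the exponential moment. Lemma 2 and part (i) complete the proof. □

## E PROOFS FOR SECTION 5.1

### E.1 The Gaussian reduction

Let $\Gamma=\mathbb E[xx^\top]$, $a=\mathbf 1^\top\Gamma^{-1}\mathbf 1$ and $\hat c(x)=\mathbf 1^\top\Gamma^{-1}x/a$. Then $\hat c\sim\mathcal N(0,1/a)$ is independent of $z$, and a shift adds $\delta$ to it. The map $f$ is linear. With $b=\mathbf 1-f(\mathbf 1)\in\mathbb R^H$, we get $h=-b\hat c$ and $P=|b|^2/a$, the price found by Anonymous (2027).

Put $\tau=a\mathbb E_G\delta^2$. Then $\rho(G)=P(\tau-1)$. Since the Gaussian law maximizes entropy at a given second moment, $\mathrm{KL}(G)\ge\frac12(\tau-\log(1+\tau))$, with equality for centered Gaussian $G$. So $I=\frac12\log(e/2)$. The Gaussian $G_0$ with $\tau=3$ has $\mathrm{KL}/\rho=(3-\log4)/(4P)<1/(2P)$, which verifies (T).

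Set $\xi_i=\sqrt a\,\hat c(x_i')$ and $\theta=\sqrt a\,\delta$, so that $\xi\sim\mathcal N(\theta,\mathrm{Id}_C)$. Projecting each $g_i$ onto $b$ and averaging over the shapes cannot increase the risk at any shift. We may therefore take $g_i=-b\,\hat\theta_i(\xi)/\sqrt a$, which gives
$$P_C/P=\inf\big\{C^{-1}\mathbb E_0|\hat\theta|^2:\ \mathbb E_\theta|\hat\theta-\theta|^2\le C\text{ for all }\theta\big\}.$$

### E.2 Proof of Theorem 3

Write $t=|\theta|^2$ and $S=|\xi|^2$. Then $S$ has mean $C+t$ and variance $2C+4t$. Fix $\varepsilon\in(0,1)$ and put $s_\pm=2C+(1\pm\varepsilon)\sqrt{6C\log C}$. By Stirling's formula, for $n\in\{C,C+2\}$,
$$\log\Pr(\chi_n^2>s_\pm)=-CI-\tfrac14(1\pm\varepsilon)\sqrt{6C\log C}+O(\log C).\tag{11}$$

**Lower bound.** Draw $\theta$ uniformly from the sphere $t=C+\sqrt C$, and let $\mathcal A=\{|\hat\theta|>1/8\}$. Off $\mathcal A$, the loss is at least $t-\sqrt t/4\ge C+\sqrt C/2$. Immunity therefore forces $\Pr(\mathcal A)\ge1/(3\sqrt C)$. Chernoff's bound gives $\Pr(S>s_+)\le C^{-(1+\varepsilon)^2/2+o(1)}$, which is smaller for large $C$.

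The likelihood ratio of this mixture to $\theta=0$ is increasing in $S$. By the Neyman–Pearson lemma, $\Pr_0(\mathcal A)\ge\Pr_0(S>s_+)$. Hence $P_C/P\ge\Pr(\chi^2_C>s_+)/(64C)$.

**Upper bound.** Let $\hat\theta_{\rm JS}=(1-(C-2)/S)\xi$, and take $\hat\theta=\mathbb 1\{S>s_-\}\hat\theta_{\rm JS}$. Then
$$C^{-1}\mathbb E_0|\hat\theta|^2\le C^{-1}\mathbb E_0[S\,\mathbb 1\{S>s_-\}]=\Pr(\chi^2_{C+2}>s_-).$$
It remains to check immunity for large $C$.

Let $t\le10C$. The quantities $|\xi-\theta|^2/C$ and $\langle\xi-\theta,\theta\rangle/C$ concentrate exponentially around $1$ and $0$. So $|\hat\theta_{\rm JS}-\theta|^2/C$ concentrates exponentially around $t/(C+t)\le10/11$, uniformly in $t$. On $\{S>s_-\}$ the loss has second moment $O(C^2)$. Thus, uniformly in $t\le 10C$,
$$\mathbb E_\theta|\hat\theta-\theta|^2-C\le(t-C)\Pr(S\le s_-)-\tfrac{C}{12}\Pr(S>s_-)+o(1).$$
The right side is negative in each of three ranges.

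- If $t\le C-1$, it is at most $-1+o(1)$.
- If $C-1\le t\le C+10\sqrt{C\log C}$, rotate $\theta$ to have equal coordinates and apply the Berry–Esseen theorem. This gives $\Pr(S>s_-)\ge C^{-(1-\varepsilon)^2/2-o(1)}-O(C^{-1/2})\ge C^{-1/2+\varepsilon/2}$, so the second term dominates the first.
- If $C+10\sqrt{C\log C}\le t\le10C$, Chebyshev's inequality gives $\Pr(S\le s_-)\le168C/(t-C)^2=o(1)$. The first term is $O(\sqrt C)$ and the second is $-(1-o(1))C/12$.

Now let $t>10C$. The James–Stein risk is $C-(C-2)^2\mathbb E[1/S]\le C-(C-2)^2/(C+t)$. Switching adds at most $t\Pr(S\le3C)\le te^{3C/2}\mathbb Ee^{-S/2}\le te^{-t/10}$. For large $C$ this is below $(C-2)^2/(C+t)$.

So $\hat\theta$ is immune. Apply (11) to both bounds and let $\varepsilon\to0$. □

### E.3 Proof of Proposition 2

Take a bounded version of $h$, and let $[u_-,u_+]$ be the smallest closed interval carrying $u$. Let $g_i^1=h(x_i')$, and let $\mathcal E$ be the event that every $v_i$ lies in this interval. At $\delta=0$ the event is almost sure, so it suffices to check the conditions of Prop. 1. Conditions (a) and (b) are immediate.

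Since $x$ has a density, $\mathbb E|h(x+t\mathbf 1)-h(x)|^2\to0$ as $t\to0$. Hence there is $\kappa>0$ such that $\mathbb E\Lambda(g^1)\le-P/2$ whenever at most $\kappa C$ channels have $|\delta_i|>\kappa$. For such $\delta$, Chebyshev's inequality gives $\Pr(\Lambda(g^1)>-P/4)=O(1/C)$.

For any other $\delta$, each of more than $\kappa C$ channels leaves the interval with probability at least
$$p=\min\{\Pr(u>u_+-\kappa),\ \Pr(u<u_-+\kappa)\}>0.$$
Then $\Pr(\mathcal E)\le(1-p)^{\kappa C}$. This proves (c) with $\varepsilon=P/4$. □

## F PROOF OF THEOREM 4

**Step 1 (candidates).** For $k\in\mathcal C_c(\mathbb R^L;\mathbb R^H)$, define
$$\rho_k(t)=\mathbb E\big[|k(x+t\mathbf 1)|^2-2\langle h(x),k(x+t\mathbf 1)\rangle\big].$$
Then $\rho_k\in\mathcal C_0(\mathbb R)$. Let $k_1,k_2,\dots$ be dense in $\mathcal C_c$ for the supremum norm. They are dense in every $L^2(Q_G)$, so $D^\star(G)=\inf_l\int\rho_{k_l}\,dG$. We write $\Lambda(k)$ for the loss of the correction $g_i=k(x_i')$.

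**Step 2 (risk estimates).** The functions $t\mapsto\mathbb E\psi(u+t)$, with $\psi\in\mathcal C_0(\mathbb R)$, are dense in $\mathcal C_0(\mathbb R)$. Indeed, a finite signed measure $\nu$ annihilating them satisfies $\mathrm{law}(u)*\nu=0$. The characteristic function of $u$ is analytic near $\mathbb R$, so its real zeros are isolated, and $\nu=0$.

**Step 3 (a rule of fixed accuracy).** Fix $j$ with $\Pr(|u|>j/2)<1/4$. For $l\le j$, choose $\psi_l\in\mathcal C_0$ with $\sup_t|\mathbb E\psi_l(u+t)-\rho_{k_l}(t)|\le1/j$. Put
$$\bar\psi_l=\frac1C\sum_i\psi_l(v_i),\qquad\bar\rho_l=\frac1C\sum_i\rho_{k_l}(\delta_i),\qquad m_j=\min_{l\le j}\bar\rho_l .$$
By Chebyshev's inequality, with probability tending to one uniformly in $\delta$,
$$|\Lambda(k_l)-\bar\rho_l|\le1/j\quad\text{and}\quad|\Lambda(k_l)-\bar\psi_l|\le2/j\qquad(l\le j).\tag{12}$$

Let $\hat l$ be the first minimizer of $\bar\psi_l$, and let $g^1_i=k_{\hat l}(x_i')$. Let $\mathcal E$ be the event that $\bar\psi_{\hat l}\le-3/j$ and at least half of the $|v_i|$ are at most $j$. By (12), Prop. 1 applies with $\varepsilon=1/j$. It gives an immune $g$ for all $C\ge C_j$.

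After enlarging $C_j$, we claim that
$$D(g,\delta)\le m_j+6/j\quad\text{whenever at least }3C/4\text{ of the }|\delta_i|\text{ are at most }j/2.\tag{13}$$
If $m_j\ge-6/j$, this follows from immunity. Otherwise (12) gives $\bar\psi_{\hat l}\le m_j+3/j<-3/j$. The condition on the levels also holds with probability tending to one. So with probability tending to one, uniformly over these $\delta$, the event $\mathcal E$ occurs and $\Lambda(g)\le m_j+5/j$. Since $\Lambda(g)$ is bounded in $L^2$ uniformly in $C$ and $\delta$, (13) follows.

**Step 4 (diagonal choice).** Take the $C_j$ strictly increasing. With $C$ channels, use the rule for the largest $j$ with $C_j\le C$, and use IN if there is none. Every such forecaster is immune.

If the empirical laws converge weakly to $G$, they are tight, so (13) applies for all large $C$. For each fixed $l$, $\bar\rho_l\to\int\rho_{k_l}\,dG$. This proves the first claim.

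For independent shifts, the empirical laws converge to $G$ almost surely. Since $D\le0$, Fatou's lemma gives $\limsup\mathbb ED\le D^\star(G)$. The shifted channels are then independent, so no forecaster has expected excess risk below $D^\star(G)$. □

## G PROOF OF PROPOSITION 3

Apps. B.2, C and D use only three properties of the shifts.

1. There is a real statistic $u(x)$ with an exponential moment, to which each shift adds a constant, and $\mathbb E[h\mid u,z]\ne0$. The argument of App. A then gives a finite order. Apps. B.2 and C apply with $v_i=u(x_i')$ and with $\delta_i$ the added constants.
2. The shifts form a locally compact metric space and act continuously on a locally compact metric space of windows. The shifted window leaves every compact set when the shift does. This justifies the compactification in Step 2 of Lemma 2.
3. If $Q_{G_n}\to Q$ weakly, the shift tends to the identity in probability. This is used in App. D.3.

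In setting (a), take $u=\beta^\top\hat c$ for a suitable vector $\beta$. If $\mathbb E[h\mid\beta^\top\hat c,z]$ vanished for every $\beta$, then $\mathbb E[\langle h,c(z)\rangle e^{i\beta^\top\hat c}]$ would vanish for every $\beta$ and every bounded $c$. That would force $h=0$. So property 1 holds for some $\beta$. Property 2 holds because $U$ has full column rank. Property 3 follows from characteristic functions, as in App. D.3.

In setting (b), take $u=\log\hat\sigma$; property 1 is then the hypothesis. The space of nonconstant windows has coordinates $(\hat\mu,\log\hat\sigma,z)$. A shift sends them to $(\sigma\hat\mu+\delta,\ \log\hat\sigma+\log\sigma,\ z)$, which gives property 2. For property 3, the second coordinate shows that $\sigma\to1$ in probability. Then $\hat\mu+\delta$ converges in law to $\hat\mu$, so $\delta\to0$ in probability. □
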